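# How Much to Reveal in a Changing Environment: A Short Proof of the Collaborative Dynamic Bandit Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative dynamic bandits model users who share a few linear preference models and switch among them over time. Li, Wu and Wang stated a Bayesian regret bound of order $\sigma d\sqrt T\log T\sum_k\sqrt{p_k}+K\Gamma$ for Thompson sampling in this setting, where $K$ models with frequencies $p_k$ are spread over $\Gamma$ stationary periods. Their argument combines confidence ellipsoids, a change detection guarantee, non-central $\chi^2$ estimates and an eigenvalue growth bound.

In this work, we replace these tools with one information inequality, used twice, and a counting argument. We obtain the same bound, with $\sqrt{\log T}$ in place of $\log T$, under weaker assumptions on the environment. Like the original proof, ours starts from exact probability matching. We show that this premise cannot be dropped: the bound is false for the approximate sampler printed as CoDBand.

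## 1 Introduction

A recommender system learns faster when it pools feedback from users with the same preferences. When preferences change without notice, it must also work out which past feedback belongs together. A useful regret bound should separate the two costs. A model used for $T_k$ rounds should cost about $\sqrt{T_k}$, however those rounds are scattered, and a switch should cost about a constant.

Li, Wu and Wang [11] proposed the CoDBand algorithm for this problem and stated such a bound:

$$
\mathbb E[R_T]=O\Big(\sigma d\sqrt T\log T\sum_{k=1}^{K}\sqrt{p_k}+K\Gamma\Big).\tag{1}
$$

Their proof takes as given that the learner's choice has the posterior law of the optimal choice. It then treats estimation error, late detection and wrong model selection separately, using results from [1], [16] and [4], respectively.

In this work, we derive (1) from the same premise without tracking any of these events. The idea is to reveal part of the environment in the analysis and pay for its entropy. Revealing everything shows that the posterior mean is close to the current model in all but a few rounds. The number of earlier posterior means near the current one therefore indicates how often that model has been used. We then reveal only the models used at least about that often, so that model $k$ is charged in proportion to $\sqrt{T_k}$.

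Our theorem concerns the probability matching learner that is analyzed in [11]. The pseudocode in [11] only approximates that learner. We do not prove (1) for the pseudocode, and Section 5 shows that no such proof exists.

## 2 Related Work

The first line of related work uses confidence sets. Gentile et al. [5, 4] cluster stationary users under separation and context regularity assumptions. Wu et al. [16] detect changes for a single user, and Li et al. [10] combine the two tasks. The proof in [11] carries these tools over to Thompson sampling through the decomposition of Russo and Van Roy [14]. Hong et al. use that decomposition for mixture priors [8] and for switching latent states [7], where their rate is $T^{2/3}$. We know of no other proof of (1).

The second line is the information-theoretic analysis of Russo and Van Roy [15], from which we take our basic tools. Dong and Van Roy [3] quantize the parameter to obtain $O(d\sqrt{T\log T})$ regret for one linear model. Our way of separating the optimal arm from the parameter is the decoupling step of [15, 17, 13]. The Donsker–Varadhan inequality is used for sub-Gaussian rewards in [15, 6], and scale-sensitive information bounds appear in [2]. Closest to us, Min and Russo [12] bound regret in changing environments by the entropy of the sequence of optimal actions.

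However, these bounds multiply the entire entropy by $T$ under a square root. Here that gives terms of order $\sqrt{KT}$ and $\sqrt{\Gamma T}$, which do not imply (1). Our contribution is the history-dependent choice of what to reveal, which removes both terms.

## 3 Methodology

In this section, we describe the environment, compare our assumptions with those of [11], and construct the objects used in the analysis.

### 3.1 Linear bandits in an abruptly changing environment

A sequence of users $u_1,\dots,u_T$ is fixed. In round $t$ the learner sees a finite arm set $\mathcal A_t\subset\mathbb R^d$, chooses $x_t\in\mathcal A_t$, and receives
$$r_t=x_t^\top\theta_t+\eta_t,\qquad \eta_t\sim\mathcal N(0,\sigma^2),\quad \sigma>0,$$
where $\theta_t$ is the current parameter of user $u_t$. The best arm is $x_t^*$, with ties broken by a fixed rule. The history $\mathcal H_t$ is generated by $x_1,r_1,\dots,x_t,r_t$.

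Each user's rounds are divided into stationary periods, on which the parameter is constant. Let $\mathcal C\subseteq[T]$ be the set of rounds that start a period. Then $\Gamma=|\mathcal C|$ is the total number of periods, written $\sum_u\Gamma_T^u$ in [11]. The distinct values of $\theta_t$ are the models $\phi_1,\dots,\phi_K$, and model $k$ is used in $T_k=p_kT$ rounds.

The environment $\omega=(\mathcal C,\theta_1,\dots,\theta_T)$ is drawn from an arbitrary prior. In [11] the set $\mathcal C$ is fixed; we also allow it to be random and hidden. The environment, the arm sets, the noises and the learner's random seed are mutually independent.

By Bayes' rule, the posterior of $\omega$ given the arm sets, the seed and the past rewards is proportional to the prior times $\prod_{s<t}\mathcal N(r_s\mid x_s^\top\theta_s,\sigma^2)$. This depends only on $\mathcal H_{t-1}$. Hence, for every learner,

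$$x_t\text{ and }\omega\text{ are independent given }\mathcal H_{t-1}.\tag{2}$$

### 3.2 Assumptions

1. **Boundedness.** All arms and models have norm at most $1$.
2. **Separation.** For some $\Delta\in(0,2]$, $\|\phi_k-\phi_l\|\ge\Delta$ whenever $k\ne l$.
3. **Context regularity.** For some $\kappa>0$, $\mathbb E\min_{x\in\mathcal A_t}(x^\top v)^2\ge\kappa$ for all $t$ and all unit vectors $v$.
4. **Probability matching.** Given $\mathcal H_{t-1}$, the arms $x_t$ and $x_t^*$ have the same law.

Each follows from what is used in [11]. Assumption 1 is in its Section 3.1. Assumption 2 is weaker than the reward gap $|x^\top(\phi_k-\phi_l)|\ge\Delta$ used to prove its Lemma 4.3. A Gaussian base measure does not enforce these two conditions, so the Dirichlet process prior of [11] must be restricted to them. Since our prior is arbitrary, any such restriction is covered.

For Assumption 3, [11] adopts the condition of [5]. There the $c$ arms are independent copies of a vector $X$. For each unit $v$, the variable $(X^\top v)^2$ has mean at least $\lambda'$ and is sub-Gaussian with variance parameter $\varsigma^2\le\lambda'^2/(8\log 4c)$. The expected minimum of $c$ such variables is at least $\lambda'-\varsigma\sqrt{2\log c}$, so we may take $\kappa=\lambda'/2$.

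Assumption 4 is the arm marginal of the identity asserted before Lemma 4.1 of [11]. It holds when the learner draws a parameter from the posterior of $\theta_t$ and plays the best arm for it. We need no detectability assumption and no condition on the lengths of the periods.

### 3.3 Choosing what to reveal

Define
$$m_t=\mathbb E[\theta_t\mid\mathcal H_{t-1}],\qquad b_t=\mathbb E\big[\|\theta_t-m_t\|^2\mid\mathcal H_{t-1}\big],\qquad M_t=\mathbb E[x_tx_t^\top\mid\mathcal H_{t-1}].$$
Assumptions 1 and 3 give $b_t\le1$ and $M_t\succeq\kappa I$. Revealing a finite-valued function $Y$ of $\omega$ moves the posterior mean by
$$D_t^Y=\mathbb E[\theta_t\mid\mathcal H_{t-1},Y]-m_t.$$

Put $h=d\log 3T\ge1$ and $\gamma=\min(\Delta/8,\sigma)$. Fix a $1/T$-net inside the unit ball with at most $(3T)^d=e^h$ points, and let $[\theta]$ be the net point nearest to $\theta$. The candidates for revealing are the sets of frequently used models,
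$$W_n=\{[\phi_k]:2T_k\ge n\},\qquad n=1,4,16,\dots$$

To choose among them, count the nearby posterior means,
$$N_t=\big|\{s\le t:\|m_s-m_t\|\le2\gamma\}\big|,$$
and let $n_t$ be the largest power of $4$ not exceeding $N_t$. Both are determined by $\mathcal H_{t-1}$. Set $D_t=D_t^{W_n}$ on the event $\{n_t=n\}$.

Call round $t$ *good* if $\|\theta_t-m_t\|\le\gamma$, and *bad* otherwise. Call it *confident* if $b_t\le\gamma^2/2$. Finally, put
$$v_t=D_t\,\mathbf 1\{t\text{ is confident and }\|D_t\|\le\sigma^2\}.$$

We write $\operatorname{Ent}$ for Shannon entropy in nats. A random subset $W$ of a fixed set with at most $Q$ elements satisfies

$$\operatorname{Ent}(W)\le1+\mathbb E|W|\,\log Q.\tag{3}$$

This is Gibbs' inequality, since $\sum_wQ^{-|w|}\le(1+1/Q)^Q\le e$.

## 4 Regret Analysis

The regret is $R_T=\sum_t(x_t^*-x_t)^\top\theta_t$. By (2) and Assumption 4,
$$\mathbb E[x_t^\top\theta_t]=\mathbb E[x_t^\top m_t]=\mathbb E[x_t^{*\top}m_t].$$
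Since $\|x_t^*\|\le1$, we obtain the decomposition

$$
\mathbb E[R_T]=\sum_t\mathbb E[x_t^{*\top}(\theta_t-m_t)]
\le\underbrace{\sum_t\mathbb E[x_t^{*\top}v_t]}_{A_1}+\underbrace{\sum_t\mathbb E\|\theta_t-m_t-v_t\|}_{A_2}.\tag{4}
$$

The term $A_1$ is the cost of refining a model that is already roughly known, and $A_2$ is the cost of locating it. Two lemmas control both terms. All proofs are in Appendices A–D.

The first lemma says that revealing $Y$ can move the predicted rewards only as much as its entropy allows. We write $\|v\|_M^2=v^\top Mv$.

**Lemma 4.1.** *For every finite-valued function $Y$ of $\omega$ and every $\nu\ge\sigma^2$,*
$$\sum_t\mathbb E\Big[\|D_t^Y\|_{M_t}^2\,\mathbf 1\{\|D_t^Y\|\le\nu,\ b_t\le\nu/2\}\Big]\le4\nu\operatorname{Ent}(Y).$$

The second says that $N_t$ is an adequate substitute for the unknown usage count of the current model.

**Lemma 4.2.** *Let $B$ be the number of bad rounds. On every sample path:*

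*(a) $\sum_{t\text{ good}}N_t^{-1/2}\le2\sum_k\sqrt{T_k}$;*

*(b) all but at most $2B$ rounds are good and satisfy $[\theta_t]\in W_{n_t}$.*

Applying Lemma 4.1 to the sets $W_n$ bounds the first term.

**Lemma 4.3.** *$A_1\le13\,\sigma\sqrt{dh}\;\mathbb E\sum_k\sqrt{T_k}$.*

Applying it to the whole rounded parameter sequence bounds the second. Put
$$J=\mathbb E[hK+\Gamma\log K]+\operatorname{Ent}(\mathcal C),\qquad C=\frac{120(2+\sigma^2)}{\kappa\gamma^2}.$$

**Lemma 4.4.** *If $T\ge1/\gamma$, then $A_2\le CJ$.*

If $T<1/\gamma$, then trivially $R_T\le2T\le CJ$. Otherwise we substitute the last two lemmas into (4). This proves the main result.

**Theorem 4.5.** *Under Assumptions 1–4, for every prior and every $T$,*
$$
\mathbb E[R_T]\le13\,\sigma d\sqrt{T\log3T}\;\mathbb E\sum_{k=1}^K\sqrt{p_k}
+C\Big(\mathbb E[\Gamma\log K+dK\log3T]+\operatorname{Ent}(\mathcal C)\Big).
$$

To recover (1), take $\mathcal C$ fixed as in [11], so that $\operatorname{Ent}(\mathcal C)=0$. Since $K\le\Gamma$, we have $hK\le h^2+K\Gamma$, and so $J\le h^2+2\mathbb E[K\Gamma]$. The excess of $Ch^2$ over $\sigma d\sqrt T$ is bounded above uniformly in $T$. As $\sum_k\sqrt{p_k}\ge1$ and $K\Gamma\ge1$, it follows that
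$$
\mathbb E[R_T]\le\mathbb E\Big[14\,\sigma d\sqrt{T\log3T}\sum_{k=1}^K\sqrt{p_k}+C'K\Gamma\Big].
$$
The constant $C'$ depends only on $d,\sigma,\Delta,\kappa$, as does the constant that [11] absorbs from its Lemma 4.3. This is (1) with a smaller logarithmic factor. The expectation on the right is needed because $K$ and $p_k$ are random under the prior.

When the change points are random and hidden, (3) gives $\operatorname{Ent}(\mathcal C)\le1+\mathbb E[\Gamma]\log T$. Hiding them therefore adds $O(\log T)$ per period to the bound.

## 5 Counterexamples Without Probability Matching

This section is not used in the proof. It shows that Assumption 4 cannot be replaced by "the learner runs Algorithm 1 of [11]".

**Setting.** Let $d=1$, and let each arm set consist of two independent uniform signs. There are two models $\phi_1,\phi_2\in[-1,1]$ with $|\phi_1-\phi_2|\ge\Delta=3/2$, so they have opposite signs. Both signs are offered with probability $1/2$, and choosing the wrong one then costs at least $1$. Our estimates are uniform in $(\phi_1,\phi_2)$, so they hold under any prior on this pair.

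The gap and context conditions of [11] hold. Both examples contain a period of length one, so its condition on the detector parameter $\delta_1$ becomes $\delta_1\le\frac{\sqrt\lambda}{2}(\Delta-2\sqrt\lambda-2\epsilon)$. Here $\lambda$ is the regularizer and $\epsilon$ is the $(1-\delta_1)$-quantile of $|\eta_t|$. For instance, $\sigma=0.1$, $\lambda=1/16$ and $\delta_1=0.05$ are admissible.

**Proposition 5.1.** *With admissible detector parameters $\delta_1,\delta_2,\tau$ that do not depend on $T$, Algorithm 1 of [11] has regret $\Omega(T)$ on an instance with $K=2$ and $\Gamma\le3$.*

*Proof.* User 1 has model $\phi_2$ in round 1 and $\phi_1$ afterwards. User 2 always has $\phi_2$. This assignment has a fixed positive probability under the restricted Dirichlet process prior. From round 2 on, draw the users independently and uniformly.

The algorithm flags a reward that is far from its prediction. With $n$ stored observations, the tolerance is
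$$\epsilon+\frac{\sigma\sqrt{\log(1+n/\lambda)+2\log(1/\delta_1)}+\sqrt\lambda}{\sqrt{\lambda+n}},$$
which is bounded in $n$. Gaussian noise therefore causes a flag with conditional probability at least some constant $p>0$. The admissible alarm threshold on the fraction of flags is below $1$, so a user's stored observations are erased after at most $\tau$ consecutive flags.

From any state, with probability at least $(p/2)^{2\tau}$, user 1 is served and flagged until her observations are erased, and then the same happens to user 2. In the next round the algorithm draws a model without regard to which user has arrived, so its expected regret is at least $1/4$.

Every block of $2\tau+1$ rounds thus costs at least a positive constant. By averaging, some fixed user sequence has linear regret. ∎

Tuning the detector with $T$ suppresses false alarms, but it does not rescue (1). The obstruction is the logarithmic delay known from the filtering of slowly switching chains [9].

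**Proposition 5.2.** *For every learner that is not given the change points, and all large $T$, there is a fixed set $\mathcal C$ for which*
$$\mathbb E[R_T]=\Omega(\log T)\cdot\big(\sqrt T\log T+\Gamma\big).$$

*Proof.* Take one user, and tell the learner $\phi_1$ and $\phi_2$. Use $\phi_1$ in round 1 and $\phi_2$ in round 2. Cut the remaining rounds into blocks of length $\ell=\lceil\sigma^2(\log T)/8\rceil$. Independently, each block uses $\phi_1$ with probability $q$ and $\phi_2$ otherwise, where $q/(1-q)=T^{-1/4}$. Then
$$\mathbb E\Gamma\le2+2q\lceil T/\ell\rceil=O(T^{3/4}/\log T).$$

Before any round, the learner has at most $\ell-1$ observations $x_sr_s\sim\mathcal N(\theta_t,\sigma^2)$ from the current block. Under $\phi_1$, their log-likelihood ratio against $\phi_2$ is Gaussian, possibly degenerate, with mean at most $2(\ell-1)/\sigma^2\le\frac14\log T$. So with probability at least $q/2$, the block uses $\phi_1$ while the posterior probability $\pi$ of $\phi_1$ is at most $1/2$.

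Any guess of the sign therefore errs with probability at least
$$\mathbb E\min(\pi,1-\pi)\ge\mathbb E[\pi\mathbf 1\{\pi\le1/2\}]\ge q/2.$$
The average regret is at least $(T-2)q/4=\Omega(T^{3/4})$, while the average of $\sqrt T\log T+\Gamma$ is $O(T^{3/4}/\log T)$. Some realization of $\mathcal C$ attains the claimed ratio. ∎

The random environment in this proof also shows that the term $\operatorname{Ent}(\mathcal C)$ cannot be removed from Theorem 4.5.

## 6 Conclusions & Future Work

We derived the collaborative dynamic bandit regret bound from probability matching, using one information inequality and a count of nearby posterior means. The proof keeps the dependence on the noise level and the model frequencies, saves a factor $\sqrt{\log T}$, and applies to any prior on bounded, separated models. It also quantifies the cost of hidden change points.

Exact posterior sampling is expensive in this model. Whether an efficient approximate sampler attains the bound of Theorem 4.5 is left open.

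## A Proof of Lemma 4.1

Let $P$ be the law of $Z=r_t-x_t^\top m_t$ given $(\mathcal H_{t-1},x_t,Y)$, and let $P_0$ be its law given $(\mathcal H_{t-1},x_t)$. By (2), $P$ has mean $g=x_t^\top D_t^Y$.

Under $P_0$, $Z$ is the sum of the Gaussian noise and the independent variable $x_t^\top(\theta_t-m_t)$. Again by (2), this variable is centered, bounded by $2$ in absolute value, and has variance at most $b_t$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the Donsker–Varadhan inequality gives, for $|a|\le1/2$,
$$\mathrm{KL}(P\|P_0)\ge a\,\mathbb E_PZ-\log\mathbb E_{P_0}e^{aZ}\ge ag-a^2(b_t+\sigma^2/2).$$

On the event in the lemma, $|g|\le\nu$ and $b_t+\sigma^2/2\le\nu$. Choosing $a=g/(2\nu)$ there yields $g^2\le4\nu\,\mathrm{KL}(P\|P_0)$.

The event is determined by $(\mathcal H_{t-1},Y)$, and (2) gives $\mathbb E[g^2\mid\mathcal H_{t-1},Y]=\|D_t^Y\|_{M_t}^2$. The sum in the lemma is therefore at most
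$$4\nu\sum_tI(Y;r_t\mid\mathcal H_{t-1},x_t)\le4\nu\,I(Y;\mathcal H_T)\le4\nu\operatorname{Ent}(Y),$$
by the chain rule for mutual information. ∎

## B Proof of Lemma 4.2

(a) Two good rounds with the same model have posterior means within $2\gamma$ of each other. So the $j$-th good round of a model has $N_t\ge j$. Now use $\sum_{j\le T_k}j^{-1/2}\le2\sqrt{T_k}$.

(b) Let $B_k$ count the bad rounds $s$ with $\|m_s-\phi_k\|\le3\gamma$. Since $6\gamma<\Delta$, no round is counted twice, and so $\sum_kB_k\le B$.

Let $t$ be a good round with model $k$. Every round $s$ counted by $N_t$ has $\|m_s-\phi_k\|\le3\gamma$. If such an $s$ is good, then $\|\theta_s-\phi_k\|\le4\gamma<\Delta$, so $\theta_s=\phi_k$. Hence $n_t\le N_t\le T_k+B_k$.

If $B_k\le T_k$, this gives $[\theta_t]\in W_{n_t}$. The models with $T_k<B_k$ occupy at most $B$ rounds in total. Together with the bad rounds, there are at most $2B$ exceptions. ∎

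## C Proof of Lemma 4.3

Write $S=\mathbb E\sum_k\sqrt{T_k}\ge\sqrt T$, and fix $\beta>0$. In each confident round, apply
$$x_t^{*\top}v_t\le\frac{\|x_t^*\|_{M_t^{-1}}^2}{4\beta\sqrt{n_t}}+\beta\sqrt{n_t}\,\|v_t\|_{M_t}^2.$$
In the other rounds $v_t=0$. Assumption 4 gives $\mathbb E[\|x_t^*\|^2_{M_t^{-1}}\mid\mathcal H_{t-1}]=\operatorname{tr}(M_t^{-1}M_t)=d$. Thus
$$A_1\le\frac d{4\beta}\,\mathbb E\sum_{t\text{ confident}}n_t^{-1/2}+\beta\,\mathbb E\sum_t\sqrt{n_t}\,\|v_t\|_{M_t}^2.$$

By Markov's inequality, a confident round is good with probability at least $1/2$ given $\mathcal H_{t-1}$. Also $n_t\ge N_t/4$. So the first expectation is at most $4\,\mathbb E\sum_{t\text{ good}}N_t^{-1/2}\le8S$, by Lemma 4.2(a).

For the second expectation, group the rounds by the value $n\le T$ of $n_t$. Apply Lemma 4.1 with $Y=W_n$ and $\nu=\sigma^2$, noting that confident rounds have $b_t\le\sigma^2/2$. By (3), the expectation is at most
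$$4\sigma^2\sum_{n}\sqrt n\,\big(1+h\,\mathbb E|W_n|\big)\le4\sigma^2\big(2\sqrt T+2\sqrt2\,hS\big)\le20\sigma^2hS.$$
Here we summed geometric series over powers of $4$, using that model $k$ contributes to $W_n$ only when $n\le2T_k$.

Hence $A_1\le(2d/\beta+20\beta\sigma^2h)S$. The best $\beta$ gives $2\sqrt{40}\,\sigma\sqrt{dh}\,S\le13\sigma\sqrt{dh}\,S$. ∎

## D Proof of Lemma 4.4

We first bound $L=\sum_t\mathbb Eb_t$. Let $Y=([\theta_1],\dots,[\theta_T])$. Given $W_1$ and $\mathcal C$, it takes at most $|W_1|^\Gamma\le K^\Gamma$ values. So (3) gives $\operatorname{Ent}(Y)\le1+J\le2J$.

Since $Y$ determines $\theta_t$ to within $1/T$, the law of total variance gives $\mathbb Eb_t\le\mathbb E\|D_t^Y\|^2+T^{-2}$. For $\nu=2+\sigma^2$, the indicator in Lemma 4.1 always equals $1$. Using $M_t\succeq\kappa I$ and $\kappa\le1$, we obtain

$$L\le\frac{8(2+\sigma^2)J}{\kappa}+1\le\frac{9(2+\sigma^2)J}{\kappa}.\tag{5}$$

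Markov's inequality also gives $\mathbb EB\le L/\gamma^2$.

Next, let $f_t$ be the point of $W_{n_t}$ nearest to $m_t$, or $0$ if that set is empty. Suppose $t$ is good and $[\theta_t]\in W_{n_t}$. As $1/T\le\gamma$, the point $[\theta_t]$ is within $2\gamma$ of $m_t$, while every other rounded model is at distance at least $\Delta-2\gamma\ge6\gamma$. Hence $f_t=[\theta_t]$. In all other rounds $\|\theta_t-f_t\|\le2$, so Lemma 4.2(b) gives
$$\sum_t\|\theta_t-f_t\|\le1+4B.$$

The vector $m_t+D_t$ is the conditional mean of $\theta_t$ given $(\mathcal H_{t-1},W_{n_t})$, and $f_t$ is a function of this pair. By the triangle inequality and Jensen's inequality,

$$\sum_t\mathbb E\|\theta_t-m_t-D_t\|\le2\sum_t\mathbb E\|\theta_t-f_t\|\le2+\frac{8L}{\gamma^2}.\tag{6}$$

Finally, the definition of $v_t$ and the bound $\|D_t\|\le2$ give
$$\|D_t-v_t\|\le\frac{\|D_t\|^2}{\sigma^2}+2\cdot\mathbf 1\{b_t>\gamma^2/2\}\le\frac{\|D_t\|^2+4b_t}{\gamma^2}.$$
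Jensen's inequality gives $\mathbb E\|D_t\|^2\le\mathbb Eb_t$, so $\sum_t\mathbb E\|D_t-v_t\|\le5L/\gamma^2$. Adding (6) and using (5),
$$A_2\le2+\frac{13L}{\gamma^2}\le CJ.\qquad∎$$
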